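# Decay Constants and the Approximation of State-Space Trajectories for All Time Using Dynamic Recurrent Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—In this note, the role of the fixed decay constant $\alpha$ of a discrete-time dynamic recurrent neural network (DRNN) is examined. On a finite interval every $\alpha$ gives universal approximation. On the infinite interval, different values give incomparable classes of systems. For a connected tanh system with linear part $L$ and an unstable controllable equilibrium, the usable constants are determined exactly, under nondegeneracy conditions. Approximation for all time is possible if and only if $L=-\alpha P$, where $P$ has finite order and is a symmetry of the nonlinearity with its thresholds deleted. When $P\ne I$, the error can be made arbitrarily small but not zero. No restriction is placed on the size or the weights of the approximating network.

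## I. INTRODUCTION

The use of recurrent networks as models of dynamic systems rests on universal approximation theorems. In the DRNN of Jin, Nikiforuk, and Gupta [10], the weights are learned, while a constant $\alpha\in[-1,1]$ governing the decay of the state is fixed beforehand. Their theorem holds on every finite interval for every $\alpha$, so this choice appears to cost nothing. Does it matter on the infinite interval? In particular, can a large network with one decay constant imitate a small network with another?

Approximation on finite intervals was established in continuous time by Funahashi and Nakamura [7]. On infinite intervals, Grigoryeva and Ortega [8] treated filters with fading memory, Hanson and Raginsky [9] treated incrementally stable systems, and Bishop [4] treated a class of randomly driven systems. These are sufficient conditions for approximation, and they do not compare decay constants. The closest results in the opposite direction concern exact equality of input-output maps. Sussmann [11], Fefferman [6], and Vlačić and Bölcskei [12] showed that such equality essentially determines a feedforward tanh network, and Albertini and Sontag [2] proved a corresponding result for recurrent networks. Albertini and Dai Pra [1] characterized the forward accessibility of a recurrent network. The problem here differs in that the outputs need only be close, and the approximating network may be arbitrarily large and degenerate.

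The purpose of this note is to find all decay constants with which a given unstable neural system can be approximated for all time. Section II describes the models. Section III uses a transcendence theorem of Ax [3] to show that any sufficiently accurate network contains exact copies of the units of the system. Section IV derives a necessary and sufficient condition and its consequences. Section V concludes the note.

## II. DYNAMIC RECURRENT NEURAL NETWORKS AND TARGET SYSTEMS

Let $\sigma$ denote $\tanh$ applied to each component. A DRNN with $N$ neurons is given by

$$x(k+1)=-\alpha x(k)+A\sigma(x(k)+Bu(k)),\qquad y(k)=Cx(k),\tag{1}$$

where $x\in\mathbb R^N$, $u\in\mathbb R^m$, and $y\in\mathbb R^n$. The input acts inside $\sigma$, as in [10, eq. (21)]. The initial state $x(0)$ is chosen together with the weights. In Section III and in Theorem 2, each neuron $l$ is allowed its own decay constant $\alpha_l$.

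Two devices adapted from [10, Lemmas 3 and 4] will be needed. First, any system

$$s(k+1)=-\alpha s(k)+V_1\sigma(V_2s(k)+V_3u(k))\tag{2}$$

is part of a DRNN, obtained by taking

$$x=\begin{bmatrix}s\\V_2s\end{bmatrix},\qquad A=\begin{bmatrix}0&V_1\\0&V_2V_1\end{bmatrix},\qquad B=\begin{bmatrix}0\\V_3\end{bmatrix}.$$

Second, thresholds may be stored in the state. Let $\Pi$ be the cyclic shift of $\mathbb R^p$, and let $e=(e_0,\dots,e_{p-1})$ satisfy

$$e(k+1)=-\alpha e(k)+\frac{\Pi+\alpha I}{\tanh 1}\,\sigma(e(k)),\qquad e(0)=(1,0,\dots,0).\tag{3}$$

Then $e_r(k)=1$ when $k\equiv r \pmod p$, and $e_r(k)=0$ otherwise. Since $\sum_re_r=1$, constant thresholds may be added to (2). Thus (1) includes the usual leaky tanh networks with biases.

The target systems have an arbitrary linear part $L$ and $h$ tanh *units*:

$$z(k+1)=f(z(k),u(k)),\qquad z(0)=0\in\mathbb R^n,\tag{4}$$

$$f(z,u)=Lz+g_\theta(z,u)-g_\theta(0,0),\qquad g_\theta(z,u)=W_1\sigma(W_2z+W_3u+\theta).$$

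Here an equilibrium has been translated to the origin. The function $g_0$, obtained by setting $\theta=0$, is the *threshold-free part* of the system. Put $M=f_z(0,0)$ and $G=f_u(0,0)$. The following assumptions are made throughout.

- **A1)** No row of $W_3$ is zero, and no two rows of $[W_2\ W_3\ \theta]$ are equal or opposite.
- **A2)** The pair $(W_2,L)$ is observable, and the matrix of absolute values of the entries of $W_2W_1$ is primitive, that is, it has a power with all entries positive.
- **A3)** The pair $(M,G)$ is controllable, and $M$ is invertible.
- **A4)** $M$ has an eigenvalue of modulus greater than one.

Assumptions A1)–A3) hold for generic weights. The pair $(L,W_1)$ is also controllable, because an $L$-invariant subspace containing the range of $W_1$ is $M$-invariant and contains the range of $G$.

Fix compact neighborhoods $D\subset\mathbb R^n$ and $D_u\subset\mathbb R^m$ of the origins. An input word $w=(u(0),\dots,u(K-1))$ is *admissible* if its letters lie in $D_u$ and $z(0),\dots,z(K)\in D$. The error of a network is

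$$E=\sup\|y(K)-z(K)\|,$$

taken over all $K\ge0$ and all admissible words of length $K$. The system is *$\alpha$-approximable* if DRNN's with decay constant $\alpha$ achieve arbitrarily small $E$.

## III. LOCATING THE UNITS OF THE SYSTEM IN THE DRNN'S

Fix a network, and drive it and (4) by the same input. The *potentials of time $k$* are the components of

$$\phi(k)=x(k)+Bu(k),\qquad \psi(k)=W_2z(k)+W_3u(k)+\theta.$$

They are regarded as real-analytic functions of an unrestricted word $w\in\mathbb R^{mK}$, with $K$ large enough for the times in question. A potential of time $k$ is *driven* if its coefficient of $u(k)$ is nonzero. By A1), every $\psi_i(k)$ is driven. The symbols $A_l$, $B_l$, $W_{2,i}$, and $W_{3,i}$ denote rows.

Neuron $l$ *copies* unit $i$ at time $k$ if $\phi_l(k)=\pm\psi_i(k)$ identically in $w$. In that case

$$x_l(k)=\pm(W_{2,i}z(k)+\theta_i).\tag{5}$$

For $k\ge n$, the range of $z(k)$ contains a neighborhood of the origin, by A3). Hence, by A1), no two components of $\psi(k)$ are identically equal or opposite when $k\ge n$.

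Two known results are recalled first.

**Lemma 1:** Let $\lambda_1,\dots,\lambda_d$ be nonconstant affine functions on $\mathbb R^m$, no two of them equal or opposite. Then $1,\tanh\lambda_1,\dots,\tanh\lambda_d$ are linearly independent.

**Proof:** See Sussmann [11]. $\square$

**Lemma 2:** Let $\varphi_1,\dots,\varphi_d$ be real-analytic functions on a Euclidean space, no nontrivial rational combination of which is constant. Let $\varrho$ be the maximal rank of their Jacobian. Then the field $\mathbb R(\varphi_1,\dots,\varphi_d,e^{\varphi_1},\dots,e^{\varphi_d})$ has transcendence degree at least $d+\varrho$ over $\mathbb R$.

**Proof:** This is Ax [3, Theorem 3], applied to the field of quotients of analytic functions with the partial derivatives as derivations. $\square$

A change of input at time $j$ ordinarily affects all later potentials. The next lemma shows that, within an algebraic identity, the change may be made at time $j$ alone.

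**Lemma 3:** Let $\mathcal F$ be the field generated over $\mathbb R$ by the exponentials of all potentials of times less than $K$. For each $j<K$ and $t\in\mathbb R^m$, there is an automorphism $\tau_{j,t}$ of $\mathcal F$ over $\mathbb R$ which fixes the generators of times other than $j$ and satisfies

$$\tau_{j,t}\,e^{\phi_l(j)}=e^{\phi_l(j)+B_lt},\qquad \tau_{j,t}\,e^{\psi_i(j)}=e^{\psi_i(j)+W_{3,i}t}.$$

**Proof:** Every potential of time $k$ has the form $bu(k)+v$, where $v$ is a constant plus a linear combination of hyperbolic tangents of earlier potentials. In particular, $v$ is bounded and belongs to $\mathcal F$.

Modulo constants, the potentials generate a finitely generated torsion-free abelian group. Choose integer combinations $\varphi_1,\dots,\varphi_d$ of them which form a basis. Then $\mathcal F=\mathbb R(e^{\varphi_1},\dots,e^{\varphi_d})$, and each $\varphi_\nu$ belongs to $\mathcal F(w)$.

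Choose $mK-\varrho$ coordinates of $w$ whose gradients complete those of the $\varphi_\nu$ to rank $mK$. An element algebraic over a field of functions has its gradient in the span of the gradients of the generators. Adjoining the chosen coordinates to the field of Lemma 2 therefore raises its transcendence degree by $mK-\varrho$. Thus $\mathcal F(w)$ has transcendence degree at least $d+mK$. Since it has $d+mK$ generators, $e^{\varphi_1},\dots,e^{\varphi_d}$ are algebraically independent.

Let $w_t$ be the word with $u(j)=t$ and all other letters zero, and put

$$\chi(\varphi)=\lim_{c\to\infty}\varphi(cw_t)/c.$$

This functional is additive. It vanishes on constants and on potentials of times other than $j$, and it equals $bt$ on a potential $bu(j)+v$ of time $j$. By algebraic independence, $e^{\varphi_\nu}\mapsto e^{\chi(\varphi_\nu)}e^{\varphi_\nu}$ defines an automorphism of $\mathcal F$, and it has the stated action. $\square$

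Write $F\simeq F'$ if $F-F'$ is a constant plus a real linear combination of hyperbolic tangents of undriven potentials. For vectors this is understood componentwise. The state equations give, with $0^0=1$,

$$x_l(k)\simeq\sum_{j<k}(-\alpha_l)^{k-1-j}A_l\sigma(\phi(j)),\qquad z(k)\simeq\sum_{j<k}L^{k-1-j}W_1\sigma(\psi(j)).\tag{6}$$

**Lemma 4:** Suppose that $\sum_\nu c_\nu\tanh\varphi_\nu\simeq0$, where the $\varphi_\nu$ are potentials and the $c_\nu$ are real. Fix $j$, and let $\mathcal I$ index the driven potentials of time $j$ in this sum. Then, for every function $\varphi$,

$$\sum_{\nu\in\mathcal I:\ \varphi_\nu=\varphi}c_\nu=\sum_{\nu\in\mathcal I:\ \varphi_\nu=-\varphi}c_\nu.\tag{7}$$

Consequently:

i) the terms of time $j$ by themselves have a sum $\simeq0$;

ii) if $j\ge n$ and a constant row $c$ satisfies $c\,\sigma(\psi(j))\simeq0$, then $c=0$;

iii) $\sum_{\nu\in\mathcal I}c_\nu T(\varphi_\nu)=0$ for every map $T$ into a real vector space such that $T(-\varphi)=-T(\varphi)$.

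**Proof:** Applying $\tau_{j,t}$ shows that $\sum_{\nu\in\mathcal I}c_\nu\tanh(\varphi_\nu(w)+b_\nu t)$ is independent of $t$, where $b_\nu\neq0$ is the coefficient of $u(j)$ in $\varphi_\nu$. By analyticity, one may choose $w$ so that two of these potentials take equal or opposite values only when they are identically equal or opposite. Lemma 1, in the variable $t$, gives (7).

Grouping terms in (7) gives iii), and the choice $T=\tanh$ gives i). Statement ii) follows from (7), since the components of $\psi(j)$ are driven and distinct up to sign. $\square$

**Lemma 5:** Suppose that copying occurs at only finitely many times. Then there are a network state $x^*$ and a neighborhood $V$ of $0\in\mathbb R^n$ such that every pair $(x^*,z)$ with $z\in V$ is reached by an admissible word.

**Proof:** Choose $k_0\ge n$ so that no copying occurs at times $k\ge k_0$, and set $K=k_0+n(N+n+1)$. By the chain rule,

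$$J_j:=\frac{\partial(x(K),z(K))}{\partial u(j)}=\begin{bmatrix}X_jA\,\sigma'(\phi(j))B\\ Z_jW_1\sigma'(\psi(j))W_3\end{bmatrix}.$$

Here $\sigma'$ is the diagonal Jacobian of $\sigma$, and $X_j,Z_j$ are the products of the state Jacobians at times $j+1,\dots,K-1$. Let $\mathcal F_j\subset\mathcal F$ be the subfield generated by the exponentials of the potentials of those times. The entries of $X_j$, $Z_j$, and $J_{j+1},\dots,J_{K-1}$ lie in $\mathcal F_j$, which is fixed by $\tau_{j,t}$.

Call $j$ *redundant* if the columns of $J_j$ lie in the $\mathcal F$-span of the columns of the later blocks. At most $N+n$ indices fail to be redundant. Hence there are $n$ consecutive redundant indices between $k_0$ and $K-1$.

Let $j$ be one of them. The rows $(\xi,\eta)\in\mathcal F^N\times\mathcal F^n$ annihilating all later blocks form a space which has a basis with entries in $\mathcal F_j$. Each basis row also annihilates $J_j$. Applying $\tau_{j,t}$ to this identity yields

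$$\xi X_jA\,\sigma'(\phi(j)+Bt)B+\eta Z_jW_1\sigma'(\psi(j)+W_3t)W_3=0$$

for all $t$. Therefore

$$\xi X_jA\,\sigma(\phi(j)+Bt)+\eta Z_jW_1\sigma(\psi(j)+W_3t)$$

is constant in $t$. On a dense open set of words, $\xi$ and $\eta$ are defined and each $\psi_i(j)$ differs, up to sign, from every other potential of time $j$. Lemma 1 then gives $\eta Z_jW_1=0$. By linearity, this holds for every row annihilating the later blocks.

Now let $(\xi,\eta)$ annihilate all the blocks. Then $\eta\,\partial z(K)/\partial u(j)=0$ for $n$ consecutive values of $j$. At $w=0$ these derivatives are the matrices $M^{K-1-j}G$, which together have rank $n$ by A3). They thus have rank $n$ over $\mathcal F$, and $\eta=0$. It follows that

$$\operatorname{rank}\frac{\partial(x(K),z(K))}{\partial w}=\operatorname{rank}\frac{\partial x(K)}{\partial w}+n\tag{8}$$

over $\mathcal F$, and hence on the dense open set of words where both ranks are maximal.

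Choose a word $w_0$ in this set, close to zero. By the constant rank theorem, the level set of $x(K)$ through $w_0$ is locally a manifold. By (8), $z(K)$ is a submersion on it. Thus admissible words with a common network state reach all points near $z_0=z(K)|_{w_0}$.

If $w_0$ is small enough, A3) and the implicit function theorem provide a small word of length $n$ which steers $z_0$ to $0$. It acts on $z$ as a local diffeomorphism, because $M$ is invertible. Appending this word proves the lemma. $\square$

**Lemma 6:** There is an $\epsilon_0>0$, depending only on $f$ and $D$, such that in every network with $E<\epsilon_0$, every unit is copied at every time $k\ge n$.

**Proof:** By A4), the origin is a Lyapunov unstable fixed point of $f(\cdot,0)$. Hence there is a ball about the origin, of radius $\rho$, which is left by orbits starting arbitrarily near its center. One may take $\rho$ so small that the ball and its image under $f(\cdot,0)$ lie in $D$. Set $\epsilon_0=\rho/2$.

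Suppose that copying occurs at only finitely many times. Choose $z$ in the set $V$ of Lemma 5 whose orbit leaves the ball. Apply zero input from both $(x^*,0)$ and $(x^*,z)$, up to the first exit. Both words are admissible and give the same network output, while the two system states are at least $\rho$ apart. This gives $E\ge\epsilon_0$. Therefore copying occurs at arbitrarily late times.

Let unit $i$ be copied at time $k+1$, where $k\ge n$. Expand the identity (5) at time $k+1$ by means of (6). The term $\tanh\psi_q(k)$ has coefficient $\pm(W_2W_1)_{iq}$, and no other unit has potential $\pm\psi_q(k)$ at time $k$. If this coefficient is nonzero, (7) forces some neuron to copy unit $q$ at time $k$.

Copying thus propagates backward in time along the nonzero entries of $W_2W_1$. By primitivity, any two units are joined by paths of every sufficiently large length, and the assertion follows. $\square$

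## IV. APPROXIMATION FOR ALL TIME USING DRNN'S

The main results are given in two theorems. The first determines the usable decay constants.

**Theorem 1:** Let (4) satisfy A1)–A4), and let $-1\le\alpha\le1$. The system is $\alpha$-approximable if and only if there are a real matrix $P$ and an integer $p\ge1$ such that

$$L=-\alpha P,\qquad P^p=I,\qquad g_0(Pz,u)=Pg_0(z,u)\quad\text{for all }z,u.\tag{9}$$

If (9) fails, every DRNN with decay constant $\alpha$ has $E\ge\epsilon_0$. The value $E=0$ is attained if and only if $L=-\alpha I$.

**Proof:** *Necessity of the first two conditions.* Let a network have $E<\epsilon_0$. By Lemma 6 and (5), for each $k\ge n$ there is an $h\times N$ matrix $S_k$ with entries $0,\pm1$ such that $W_2z(k)\simeq S_kx(k)$. By (6) and Lemma 4 i),

$$W_2L^{k-1-j}W_1\sigma(\psi(j))\simeq(-\alpha)^{k-1-j}S_kA\sigma(\phi(j)),\qquad j<k.\tag{10}$$

If $\alpha=0$, Lemma 4 ii) gives $W_2L^dW_1=0$ for all $d\ge1$. Observability and controllability imply $L=0$, and (9) holds with $P=I$.

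Let $\alpha\ne0$, and put $P=-L/\alpha$. There are finitely many possible matrices $S_k$, so $S_k=S_{k+p}$ for some $k\ge3n$ and $p\ge1$. Divide (10) by $(-\alpha)^{k-1-j}$, do the same at time $k+p$, and subtract. Lemma 4 ii), for $n\le j<k$, gives

$$W_2P^d(P^p-I)W_1=0,\qquad 0\le d\le2n-1.$$

Observability and controllability now give $P^p=I$.

*Necessity of the symmetry.* Still with $\alpha\neq0$, introduce $\hat z(k)=P^{-k}z(k)$. By (6),

$$\hat z(k)\simeq\sum_{j<k}(-\alpha)^{k-1-j}P^{-j-1}W_1\sigma(\psi(j)).$$

If $k\ge2n$ and a constant row $a$ satisfies $a\hat z(k)\simeq0$, then Lemma 4 gives $aP^{-j-1}W_1=0$ for $n\le j<2n$. By controllability, $a=0$.

Say that neuron $l$ *carries* the row $a$ at time $k$ if $x_l(k)\simeq a\hat z(k)$. By Lemma 4 i), this is equivalent to

$$A_l\sigma(\phi(j))\simeq aP^{-j-1}W_1\sigma(\psi(j))\qquad\text{for all }j<k.\tag{11}$$

A neuron which carries $a$ at some time therefore carries it at all earlier times. It carries at most one row at time $2n$. Hence there are a set $\Lambda$ of neurons, rows $a_l$, and a time $k_1\ge2n$ with the following properties: each $l\in\Lambda$ carries $a_l$ at all times, and the other neurons carry nothing from time $k_1$ on.

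A neuron copying unit $i$ at a time $k\ge k_1$ belongs to $\Lambda$ and has $a_l=\pm W_{2,i}P^k$. By Lemma 6 and observability, the rows $a_l$ span $\mathbb R^n$.

Fix $k\ge k_1$. Define a map $T$ from the driven potentials of time $k$, and their negatives, to functions of $(\zeta,u)\in\mathbb R^n\times\mathbb R^m$ by

$$T(bu(k)+v)=\begin{cases}\tanh(a\zeta+bu)&\text{if }v\simeq a\hat z(k)\text{ for some row }a,\\0&\text{otherwise.}\end{cases}$$

The row $a$ is unique when it exists, so $T$ is well defined and odd. Apply Lemma 4 iii) to (11), with $j=k$, $l\in\Lambda$, and $a=a_l$. The result is

$$\sum_{q\in\Lambda:\ B_q\ne0}A_{lq}\tanh(a_q\zeta+B_qu)=a_lP^{-k-1}g_0(P^k\zeta,u).$$

The left side does not depend on $k$. Since the $a_l$ span, $P^{-k-1}g_0(P^k\zeta,u)$ is the same for all $k\ge k_1$. Comparing a multiple $k$ of $p$ with $k+1$ gives $g_0(P\zeta,u)=Pg_0(\zeta,u)$.

*Sufficiency.* Assume (9). Let $e$ be the clock (3), and put $\hat z(k)=P^{-k}z(k)$ as before. With all variables on the right evaluated at time $k$,

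$$\begin{aligned}\hat z(k+1)={}&-\alpha\hat z-(p-1)P^{-1}g_0(\hat z,u)\\&+\sum_{r=0}^{p-1}P^{-r-1}W_1\big[\sigma(W_2P^r\hat z+W_3u+e_r\theta)-\sigma(e_r\theta)\big].\end{aligned}\tag{12}$$

Indeed, when $r\not\equiv k \pmod p$, one has $e_r=0$, and by (9) the $r$th summand equals $P^{-1}g_0(\hat z,u)$. These $p-1$ summands cancel the second term. What remains is

$$-\alpha\hat z+P^{-k-1}[g_\theta(z,u)-g_\theta(0,0)]=P^{-k-1}f(z,u).$$

It remains to produce the output. Let $0<\epsilon\le1$. Consider the compact set on which $\hat z\in\bigcup_rP^{-r}D$, $e$ is a coordinate unit vector, $u\in D_u$, and $y$ is within distance one of $D$. By Cybenko's theorem [5], there is a tanh network $\Psi(\hat z,e,y,u)$ with one hidden layer which is within $\epsilon$ of

$$\alpha y+f\Big(\sum_re_rP^r\hat z,\,u\Big)$$

on this set. Define

$$y(k+1)=-\alpha y(k)+\Psi(\hat z(k),e(k),y(k),u(k)),\qquad y(0)=0.\tag{13}$$

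By induction, $\|y(k)-z(k)\|\le\epsilon$ along every admissible word. When the thresholds of $\Psi$ are written as multiples of $\sum_re_r$, equations (3), (12), and (13) form a system of type (2). This gives a DRNN with $E\le\epsilon$.

*Exact realization.* If $L=-\alpha I$, take $P=I$ and use $\hat z=z$ as the output. Conversely, let $E=0$. Then $z(k)=Cx(k)$ for all small words, and hence identically. By (6) and Lemma 4 i),

$$L^dW_1\sigma(\psi(n))\simeq(-\alpha)^dCA\sigma(\phi(n)),\qquad d\ge0.$$

Comparing $d$ with $d+1$ and using Lemma 4 ii) gives $(L+\alpha I)L^dW_1=0$ for all $d$. By controllability, $L=-\alpha I$. $\square$

The system itself need not have the symmetry $P$. The network follows it in a rotating frame, and the clock supplies the thresholds which break the symmetry.

The second theorem shows that a single neuron cannot be replaced, even by a mixture of other decay constants.

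**Theorem 2:** Let $-1\le\beta\le1$, $D=[-4,4]$, and $D_u=[-\delta,\delta]$ with any $\delta>0$. Consider

$$z(k+1)=-\beta z(k)+3\tanh(z(k)+u(k)),\qquad z(0)=0.\tag{14}$$

Every network whose individual decay constants $\alpha_l$ all differ from $\beta$ has $E>1$.

**Proof:** Here $M=3-\beta\ge2$ and $G=3$, so A1)–A4) hold. Suppose that $E\le1$. For $0<z\le1$,

$$1.2z<(3\tanh1-1)z\le f(z,0)\le4.$$

Since $f(\cdot,0)$ is odd, zero input takes any two small nonzero opposite states to states $\pm z_1$ with $1<z_1\le4$. No output is within distance one of both. By Lemma 5, copying must occur at infinitely many times.

Thus $x_l(k)=\kappa z(k)$ for some neuron $l$, time $k\ge2$, and sign $\kappa$. Expand this identity by (6). Apply Lemma 4 iii) at time $j$, taking $T(bu(j)+v)=b$ if $b=\pm1$ and $T=0$ otherwise. One obtains

$$(-\alpha_l)^{k-1-j}\mu=3\kappa(-\beta)^{k-1-j},\qquad \mu=\sum_{q:\ B_q=\pm1}A_{lq}B_q.$$

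The case $j=k-1$ gives $\mu=3\kappa$, and the case $j=k-2$ then gives $\alpha_l=\beta$. $\square$

Some consequences of the two theorems follow.

**Corollary 1:** For $S\subset[-1,1]$, let $\mathcal C_S$ be the class of systems, with their sets $D$ and $D_u$, which can be approximated for all time by networks with decay constants in $S$. Then $\mathcal C_S\subset\mathcal C_{S'}$ if and only if $S\subset S'$. In particular, the classes belonging to two different decay constants are incomparable.

**Proof:** If $\beta\in S\setminus S'$, then (14) is itself a network with decay constant in $S$, and it is outside $\mathcal C_{S'}$ by Theorem 2. The other implication is immediate. $\square$

**Corollary 2:** Let (4) satisfy A1)–A4) with $L=-\beta I$, where $|\beta|\le1$. If $g_0(z,u)$ is odd in $z$, the system is $\alpha$-approximable exactly for $\alpha=\pm\beta$. Otherwise it is $\alpha$-approximable only for $\alpha=\beta$.

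**Proof:** If $\beta=0$, condition (9) holds exactly for $\alpha=0$. Otherwise it requires $P=(\beta/\alpha)I$, which has finite order only when $P=\pm I$. For $P=-I$, the symmetry in (9) is oddness in $z$. $\square$

Both cases occur. Equation (14) is an example of the second. For the first, put

$$\gamma(v)=4[\tanh v-\tanh(v+1)+\tanh1].$$

Its threshold-free part is zero, and $\gamma'(0)=4\tanh^2 1>2$. Hence $z(k+1)=-\beta z(k)+\gamma(z(k)+u(k))$ satisfies A1)–A4). For $\beta\ne0$, networks with the opposite decay constant approximate this unstable system for all time to any accuracy, although none of them realizes it.

**Corollary 3:** Let $0<\beta\le1$, and let $R_\omega$ be the plane rotation through an angle $0<\omega<\pi/2$. The system

$$z(k+1)=\beta R_\omega z(k)+\begin{bmatrix}1\\0\end{bmatrix}\gamma(z_1(k)+u(k)),\qquad z(0)=0,$$

is $\alpha$-approximable if and only if $|\alpha|=\beta$ and $\omega/\pi$ is rational.

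**Proof:** Assumption A1) is clear, and all entries of $W_2W_1$ are $\pm4$. Observability and controllability follow from $\sin\omega\ne0$. Moreover,

$$\det M=\beta^2+\gamma'(0)\beta\cos\omega>0,\qquad \operatorname{tr}M=2\beta\cos\omega+\gamma'(0)>2,$$

so A3) and A4) hold. Since $g_0=0$, condition (9) says that $\alpha\neq0$ and that $-(\beta/\alpha)R_\omega$ has finite order. $\square$

## V. CONCLUSION

The decay constant of a DRNN has no effect on what can be approximated over a finite interval, but it is determined by what can be approximated for all time. For the unstable neural systems considered here, the linear part must equal $-\alpha$ times a finite-order symmetry of the threshold-free part. If it does not, the error has a positive lower bound which no number of neurons and no learning of weights can reduce.

The results concern worst-case error over real-valued inputs, and the construction in Theorem 1 relies on exact weights. Targets whose linearization has spectral radius one, targets with units that receive no input, and activations other than tanh are not covered.

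## REFERENCES

[1] F. Albertini and P. Dai Pra, "Forward accessibility for recurrent neural networks," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 1962–1968, 1995.

[2] F. Albertini and E. D. Sontag, "Uniqueness of weights for recurrent nets," in *Proc. Int. Symp. Mathematical Theory of Networks and Systems*, 1993.

[3] J. Ax, "On Schanuel's conjectures," *Ann. Math.*, vol. 93, pp. 252–268, 1971.

[4] A. N. Bishop, "Universal time-uniform trajectory approximation for random dynamical systems with recurrent neural networks," arXiv:2211.08018, 2022.

[5] G. Cybenko, "Approximation by superpositions of a sigmoidal function," *Math. Contr. Signals Syst.*, vol. 2, pp. 303–314, 1989.

[6] C. Fefferman, "Reconstructing a neural net from its output," *Rev. Mat. Iberoamericana*, vol. 10, pp. 507–555, 1994.

[7] K. Funahashi and Y. Nakamura, "Approximation of dynamical systems by continuous time recurrent neural networks," *Neural Networks*, vol. 6, pp. 801–806, 1993.

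[8] L. Grigoryeva and J.-P. Ortega, "Echo state networks are universal," *Neural Networks*, vol. 108, pp. 495–508, 2018.

[9] J. Hanson and M. Raginsky, "Universal simulation of stable dynamical systems by recurrent neural nets," in *Proc. 2nd Conf. Learning for Dynamics and Control*, 2020.

[10] L. Jin, P. N. Nikiforuk, and M. M. Gupta, "Approximation of discrete-time state-space trajectories using dynamic recurrent neural networks," *IEEE Trans. Automat. Contr.*, vol. 40, pp. 1266–1270, 1995.

[11] H. J. Sussmann, "Uniqueness of the weights for minimal feedforward nets with a given input-output map," *Neural Networks*, vol. 5, pp. 589–593, 1992.

[12] V. Vlačić and H. Bölcskei, "Affine symmetries and neural network identifiability," arXiv:2006.11727, 2020.
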